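# Infimal Cost Budgets for Dynamic Output Feedback Guaranteed-Cost Synchronization of Linear Multiagent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xi, Wang, Liu and Wang gave a nonconvex sufficient condition under which an observer-type protocol synchronizes identical linear agents within a given cost budget. This paper determines the infimum of the budgets that their protocol can meet for all initial disagreements in a ball. The agents are stabilizable and detectable, the topology is any fixed digraph with a spanning tree, and the gains are constant but unrestricted in size. The infimum is given by one Riccati equation and linear matrix inequalities (LMIs) of the dimension of one agent. For observable agents, the LMIs are necessary and sufficient at every budget. On undirected graphs the criterion involves only the largest Laplacian eigenvalue, and no finite-dimensional linear time-invariant controller driven by relative outputs has a smaller infimum, even if it is centralized. Exact criteria are also derived for a known initial state on undirected graphs with spectrum in a given interval, and for a known graph with initial second moments in Kronecker product form. If the graph and the initial state are both prescribed, the problem is NP-hard, even for weighted undirected graphs whose nonzero Laplacian eigenvalues have ratio arbitrarily close to one.

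**Index Terms.** Multiagent network, guaranteed-cost synchronization, dynamic output feedback, cost budget, computational complexity.

## I. Introduction

A network of agents is synchronized when local interactions bring all of its states onto a common trajectory. For identical linear agents that measure relative outputs, observer-type protocols achieve this whenever the agents are stabilizable and detectable and the topology has a spanning tree [2]. That result does not tell how much energy is spent or how good the transient is.

Linear quadratic indices account for both. Cao and Ren [3] solved optimal consensus problems for single integrators, and Borrelli and Keviczky [4] constructed suboptimal distributed regulators for general agents. Jiao, Trentelman and Camlibel gave Riccati inequalities that keep the cost below a prescribed level, for static state feedback in [5] and for an $H_2$ index with dynamic output feedback in [6]. Containment and event-triggered problems were treated in [7] and [8]. The design conditions in [5]–[8] are sufficient ones. For networked games, Roy and Reddy [9] characterized output feedback guaranteed-cost equilibria and computed them iteratively.

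The closest work is that of Xi, Wang, Liu and Wang [1], who posed the budget problem studied here. Their Theorem 1 is a sufficient condition for connected undirected graphs. It involves the two extreme nonzero Laplacian eigenvalues and a nonconvex constraint $P_x\hat P_x=I$, which is handled by a cone complementarity iteration. Sufficient conditions for descriptor agents with a pure energy index followed in [10]. When such a test fails, the budget may be too small or the test may be conservative.

Two questions therefore remain. (i) The criterion of [1] uses only the size of the initial disagreement. With this information, which budgets can be met, and can they be recognized by a convex test? (ii) What changes when more is known about the initial states?

We answer (i) for stabilizable and detectable agents on every fixed topology with a spanning tree, with no bound imposed on the gains. Theorem 1 expresses the infimal budget by LMIs, which are necessary and sufficient at every budget if the agents are observable. On undirected graphs, centralized linear time-invariant (LTI) controllers of any finite order that use relative outputs cannot lower it. For (ii), Theorem 2 treats a known initial state with an undirected topology known through a spectral interval. Theorem 3 treats the index of [1] with a known topology and initial second moments in Kronecker product form. In each of these three theorems, the topology enters through one Rayleigh quotient or an average of such quotients. Theorem 4 shows that the problem is NP-hard when the topology and the initial state are both prescribed.

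Compared with [1], the new criterion is exact and convex, covers directed graphs, and allows an additional penalty on the actual state differences. The gap between the two criteria is unbounded even for scalar agents. Several tools are classical. LMIs restricted to the kernel of the output matrix describe worst-case quadratic costs for a single plant [11]–[13]. Large coupling gains of the form $-kP^{-1}C^T$ are used in [2], and recovery of performance by high observer gain goes back to [14]. What is added here is a lower bound for the network, together with a proof that two gains shared by all agents approach it on all Laplacian modes at once. Hardness results for other design and approximation problems appear in [15], [16].

Section II states the problem. Section III proves the exact criterion for leaderless and leader-following networks. Section IV considers more detailed knowledge of the initial states. Section V gives examples, and Section VI concludes.

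*Notations:* $\mathbf 1$ is the all-ones vector, $e_i$ is the $i$th unit vector, and $\otimes$ is the Kronecker product. We write $\mathrm{He}(Y)=Y+Y^T$ and $|a|_Q^2=a^*Qa$, and $|a|$ is the Euclidean norm. For a function on $[0,\infty)$, $\|g\|_Q^2=\int_0^\infty|g|_Q^2\,dt$ and $\|g\|=\|g\|_I$. Inequalities between symmetric matrices refer to definiteness. The columns of $C_\perp$ form a basis of $\ker C$, and conditions involving $C_\perp$ are void if $\ker C=\{0\}$.

## II. Preliminaries and problem description

### A. Preliminaries on graph theory

The topology is a fixed weighted digraph on $N\ge2$ vertices with a spanning tree. Agent $j$ receives information from the agents $i\in N_j$ with weights $w_{ji}>0$. The Laplacian is defined by $(Lz)_j=\sum_{i\in N_j}w_{ji}(z_j-z_i)$. It has a simple zero eigenvalue, and its other eigenvalues have positive real parts [17]. Let $\pi^TL=0$ and $\pi^T\mathbf 1=1$. Define the symmetric matrix $L_s$ by
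$$z^TL_sz=\sum_{j=1}^N\sum_{i\in N_j}w_{ji}(z_i-z_j)^2 .$$
Let the columns of $U\in\mathbb R^{N\times(N-1)}$ be an orthonormal basis of $\pi^\perp$, and put
$$H=U^TLU,\qquad S=U^TL_sU,\qquad \mu=\lambda_{\max}(S).$$
The splitting $\mathbb R^N=\mathbb R\mathbf 1\oplus\pi^\perp$ is $L$-invariant, so $LU=UH$ and $-H$ is Hurwitz. Since $\ker L_s=\mathbb R\mathbf 1$, we have $S>0$. For an undirected graph with nonzero Laplacian eigenvalues $\lambda_2\le\dots\le\lambda_N$, we have $\pi=\mathbf 1/N$, $S=2H$ and $\mu=2\lambda_N$.

### B. Problem description

The agents are
$$\dot x_j=Ax_j+Bu_j,\qquad y_j=Cx_j,\qquad j=1,\dots,N, \tag{1}$$
with $x_j\in\mathbb R^n$, $u_j\in\mathbb R^m$ and $y_j\in\mathbb R^d$. Throughout, $(A,B)$ is stabilizable and $(A,C)$ is detectable. The protocol of [1] is
$$\begin{aligned}\dot\phi_j&=(A+BK_u)\phi_j+K_\phi\sum_{i\in N_j}w_{ji}\big(y_i-y_j-C(\phi_i-\phi_j)\big),\\ u_j&=K_u\phi_j,\qquad \phi_j(0)=0 .\end{aligned} \tag{2}$$
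For the stacked vectors $x,u,\phi$ and weights $R>0$, $Q>0$, $Q_x\ge0$, the index is
$$J_s=\|u\|^2_{I\otimes R}+\|x-\phi\|^2_{L_s\otimes Q}+\|x\|^2_{L_s\otimes Q_x}. \tag{3}$$
The first two terms are the energy and regulation terms of [1], so $Q_x=0$ gives exactly the index used there. The third term penalizes state differences as in [5].

The gains $(K_u,K_\phi)$ are *admissible* if $x_i-x_j\to0$ and $\phi_i-\phi_j\to0$ for all $i,j$ and all $x(0)$. Put $c(t)=e^{At}\sum_j\pi_jx_j(0)$.

*Definition 1:* Let $\rho>0$ and $J_s^*>0$. Network (1) is *guaranteed-cost synchronizable* by (2) with budget $J_s^*$ if some admissible gains give $J_s\le J_s^*$ whenever
$$\sum_{j=1}^N|x_j(0)-c(0)|^2\le\rho . \tag{4}$$
The infimum of such $J_s^*$ is the *infimal budget*.

*Remark 1:* The hypotheses of Theorems 1 and 2 of [1] depend on $x(0)$ only through the left side of (4). They therefore certify the whole set (4). The requirement $\phi_i-\phi_j\to0$ adds nothing in Definition 1. Indeed, all signals are exponential polynomials, and such a function decays exponentially if it is square integrable or tends to zero. Since $Q>0$, synchronization with finite cost already forces $\phi_i-\phi_j\to0$.

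## III. Guaranteed-cost synchronization for leaderless and leader-following multiagent networks

This section reduces the network to its disagreement dynamics, bounds the cost from below and from above, and combines the two bounds into an exact criterion.

By (2) and $\pi^TL=0$, we have $(\pi^T\otimes I)\phi\equiv0$ and $(\pi^T\otimes I)x=c$. Hence we may write
$$x-\mathbf 1\otimes c=(U\otimes I)\xi,\qquad \phi=(U\otimes I)\psi .$$
With $v=(I\otimes K_u)\psi$ and $\eta=\xi-\psi$,
$$\begin{aligned}\dot\xi&=(I\otimes A)\xi+(I\otimes B)v, &\xi(0)&=\xi_0,\\ \dot\psi&=(I\otimes(A+BK_u))\psi-(H\otimes K_\phi C)\eta, &\psi(0)&=0,\\ \dot\eta&=(I\otimes A+H\otimes K_\phi C)\eta, &\eta(0)&=\xi_0 .\end{aligned} \tag{5}$$
The gains are admissible exactly when $\xi,\psi\to0$ for all $\xi_0$, and then $c(t)$ is the synchronization function. Condition (4) reads $|\xi_0|^2\le\rho$, and the index is the quadratic form
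$$J_s(\xi_0)=\|v\|^2_{I\otimes R}+\|\eta\|^2_{S\otimes Q}+\|\xi\|^2_{S\otimes Q_x}. \tag{6}$$

Two standard facts will be used.

*Lemma 1:* (a) [18] For $\nu>0$ and $\varepsilon\ge0$, the equation
$$A^TX+XA-XBR^{-1}B^TX+\nu Q_x+\varepsilon I=0 \tag{7}$$
has a maximal symmetric solution $X_{\nu,\varepsilon}\ge0$. If $\varepsilon>0$, then $A-BR^{-1}B^TX_{\nu,\varepsilon}$ is Hurwitz. Moreover, $X_{\nu,\varepsilon}\to X_{\nu,0}$ as $\varepsilon\downarrow0$.

(b) (Finsler's lemma [19]) If a symmetric matrix $Y$ is negative definite on the kernel of $Y'\ge0$, then $Y-kY'<0$ for all large $k$.

Put $M_{\nu,\varepsilon}=\nu Q+X_{\nu,\varepsilon}BR^{-1}B^TX_{\nu,\varepsilon}$, and omit the index $\varepsilon$ when it is zero. Let $\mathcal P(\nu)$ be the set of symmetric matrices $P$ with
$$P>0,\qquad C_\perp^T(A^TP+PA+M_\nu)C_\perp<0 . \tag{8}$$
If $Q_x=0$, then $X_\nu$ does not depend on $\nu$ and is written $X$.

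*Lemma 2:* Let the gains be admissible, let $\theta\in\mathbb R^{N-1}$ be a unit vector, and let $\nu=\theta^TS\theta$. Assume that $S\theta=\nu\theta$ or $Q_x=0$. Then for each $\varepsilon>0$ there is $P\in\mathcal P(\nu)$ such that
$$a^T(X_\nu+P)a\le J_s(\theta\otimes a)+\varepsilon|a|^2\quad\text{for all }a\in\mathbb R^n .$$
If $(A,C)$ is observable, there is $P\in\mathcal P(\nu)$ with $a^T(X_\nu+P)a<J_s(\theta\otimes a)$ for all $a\ne0$.

*Proof:* Take $\xi_0=\theta\otimes a$ and define
$$\xi_\theta=(\theta^T\otimes I)\xi,\quad v_\theta=(\theta^T\otimes I)v,\quad \eta_\theta=\nu^{-1}(\theta^TS\otimes I)\eta .$$
Then $\dot\xi_\theta=A\xi_\theta+Bv_\theta$ and $\xi_\theta(0)=\eta_\theta(0)=a$. The Cauchy–Schwarz inequality gives $I\ge\theta\theta^T$ and $S\ge\nu^{-1}S\theta\theta^TS$. Under either assumption, it follows that
$$J_s(\theta\otimes a)\ge\|v_\theta\|_R^2+\nu\|\xi_\theta\|^2_{Q_x}+\nu\|\eta_\theta\|_Q^2 .$$
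Let $F=-R^{-1}B^TX_\nu$. Integrating the derivative of $\xi_\theta^TX_\nu\xi_\theta$ and using (7) and $\xi_\theta\to0$ gives
$$\|v_\theta\|_R^2+\nu\|\xi_\theta\|^2_{Q_x}=a^TX_\nu a+\|v_\theta-F\xi_\theta\|_R^2 .$$

Write $v_\theta-F\xi_\theta=Y_1(t)a$ and $\eta_\theta=Y_2(t)a$. Both matrix functions decay exponentially, with $Y_1(0)=-F$ and $Y_2(0)=I$. Choose $\alpha>0$ such that $Q'=Q-\alpha C^TC\ge0$, and set
$$W=\int_0^\infty(Y_1^TRY_1+\nu Y_2^TQ'Y_2)\,dt,\qquad W_o=\alpha\nu\int_0^\infty Y_2^TC^TCY_2\,dt .$$
Then $W,W_o\ge0$ and $J_s(\theta\otimes a)\ge a^T(X_\nu+W+W_o)a$.

Suppose that $Ca=0$. By (5), the derivative of $(\xi,\psi)$ at time zero is $(\theta\otimes Aa,0)$, which is the initial state belonging to $Aa$. The derivative of a solution of (5) is again a solution, so
$$\dot Y_i(t)a=Y_i(t)Aa\qquad(a\in\ker C,\ i=1,2). \tag{9}$$
For $a\in\ker C$ we obtain
$$2a^TWAa=\int_0^\infty\frac{d}{dt}\Big(|Y_1a|_R^2+\nu|Y_2a|^2_{Q'}\Big)dt=-a^TM_\nu a .$$
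By detectability, there are $K$ and $P_d>0$ with $\mathrm{He}(P_d(A+KC))<0$. Thus $\mathrm{He}(P_dA)$ is negative definite on $\ker C$, and $P=W+\varepsilon'P_d$ belongs to $\mathcal P(\nu)$ for every $\varepsilon'>0$. Taking $\varepsilon'$ small proves the first assertion.

Now let $a\in\ker W_o$, so that $CY_2(t)a\equiv0$. Setting $t=0$ gives $Ca=0$, and then (9) gives $CY_2(t)Aa\equiv0$. Hence $\ker W_o$ is an $A$-invariant subspace of $\ker C$. If $(A,C)$ is observable, then $W_o>0$, and it suffices to take $\varepsilon'P_d<W_o$. $\square$

*Lemma 3:* Let $P\in\mathcal P(\nu)$, and assume that $\nu\ge\mu$ or $Q_x=0$. Take $\varepsilon>0$ so small that (8) also holds with $M_{\nu,\varepsilon}$, and let
$$K_u=-R^{-1}B^TX_{\nu,\varepsilon},\qquad K_\phi=-kP^{-1}C^T. \tag{10}$$
There is a matrix $P_Q\ge0$ such that, for all large $k$, these gains are admissible and
$$J_s(\xi_0)\le\xi_0^T\big(I\otimes(X_{\nu,\varepsilon}+P)+(S-\nu I)\otimes P_Q\big)\xi_0\quad\text{for all }\xi_0. \tag{11}$$
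Suppose in addition that the graph is undirected, with $0<\lambda_-\le\lambda_2$ and $2\lambda_N\le\nu$. Then admissibility and the bound $J_s(\xi_0)\le\xi_0^T(I\otimes(X_{\nu,\varepsilon}+P))\xi_0$ hold for every $k\ge0$ with
$$A^TP+PA+M_{\nu,\varepsilon}-2k\lambda_-C^TC<0, \tag{12}$$
and such a $k$ exists.

*Proof:* Since $A+BK_u$ is Hurwitz, the gains are admissible if
$$\mathbf A_k=I\otimes A-kH\otimes P^{-1}C^TC$$
is Hurwitz. In that case, integrate the derivative of $\xi^T(I\otimes X_{\nu,\varepsilon})\xi$. Using (7), $S\otimes Q_x\le I\otimes\nu Q_x$ and $v-(I\otimes K_u)\xi=-(I\otimes K_u)\eta$, we get
$$J_s(\xi_0)\le\xi_0^T(I\otimes X_{\nu,\varepsilon})\xi_0+\|\eta\|^2_{\mathbf M},\qquad \mathbf M=I\otimes M_{\nu,\varepsilon}+(S-\nu I)\otimes Q. \tag{13}$$

Let $E$ be the projection onto $\ker C$ that is orthogonal for the inner product defined by $P$. Its kernel is the range of $P^{-1}C^T$. The matrices $P_0=PE$ and $P_1=P-P_0$ are symmetric and positive semidefinite, and
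$$P_0P^{-1}C^T=0,\qquad P_1P^{-1}C^T=C^T,\qquad P_1C_\perp=0 .$$
Let $A_r$ be the restriction of $EA$ to $\ker C$. For nonzero $a\in\ker C$, (8) gives $a^TPA_ra=a^TPAa<0$, so $A_r$ is Hurwitz. Define $P_Q\ge0$ by
$$b^TP_Qb=\int_0^\infty|e^{A_rt}Eb|_Q^2\,dt .$$
Then $P_QP^{-1}C^T=0$ and $C_\perp^T(\mathrm{He}(P_QA)+Q)C_\perp=0$.

Choose $Z$ with $0<Z\le I$ and $\mathrm{He}(ZH)>0$, and put
$$\mathbf P_1=I\otimes P_0+Z\otimes P_1,\qquad \mathbf P_2=\mathbf P_1+(S-\nu I)\otimes P_Q .$$
Then $0<\mathbf P_1\le I\otimes P$, and for $i=1,2$,
$$\mathrm{He}(\mathbf P_i\mathbf A_k)=\mathrm{He}(\mathbf P_i(I\otimes A))-k\,\mathrm{He}(ZH)\otimes C^TC .$$
The matrix $\mathrm{He}(ZH)\otimes C^TC$ is positive semidefinite, and its kernel is the range of $I\otimes C_\perp$. Multiply either of
$$\mathrm{He}(\mathbf P_1(I\otimes A))+I\otimes M_{\nu,\varepsilon},\qquad \mathrm{He}(\mathbf P_2(I\otimes A))+\mathbf M$$
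by $I\otimes C_\perp^T$ on the left and by $I\otimes C_\perp$ on the right. In both cases the result is $I\otimes C_\perp^T(\mathrm{He}(PA)+M_{\nu,\varepsilon})C_\perp<0$. By Lemma 1(b), for all large $k$,
$$\mathrm{He}(\mathbf P_1\mathbf A_k)+I\otimes M_{\nu,\varepsilon}<0,\qquad \mathrm{He}(\mathbf P_2\mathbf A_k)+\mathbf M<0. \tag{14}$$
The first inequality shows that $\mathbf A_k$ is Hurwitz. The second then gives $\|\eta\|_{\mathbf M}^2\le\xi_0^T\mathbf P_2\xi_0$, and (11) follows from (13).

In the undirected case, (12) is solvable by Lemma 1(b). Since $H\ge\lambda_-I$, it implies $\mathrm{He}((I\otimes P)\mathbf A_k)+I\otimes M_{\nu,\varepsilon}<0$. Together with $\mathbf M\le I\otimes M_{\nu,\varepsilon}$ and (13), this proves the last assertion. $\square$

The two bounds match, which gives the main result.

*Theorem 1:* Let $(A,B)$ be stabilizable, let $(A,C)$ be detectable, and let the topology have a spanning tree. The infimal budget of network (1) with protocol (2) is $\rho\gamma_*$, where
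$$\gamma_*=\inf_{P\in\mathcal P(\mu)}\lambda_{\max}(X_\mu+P).$$
The network is guaranteed-cost synchronizable with budget $J_s^*$ if there is $P=P^T>0$ such that
$$\begin{aligned}&C_\perp^T\big(A^TP+PA+\mu Q+X_\mu BR^{-1}B^TX_\mu\big)C_\perp<0,\\ &\rho\,(X_\mu+P)<J_s^*I .\end{aligned} \tag{15}$$
Suitable gains are then given by (10) with $\nu=\mu$, small $\varepsilon$ and large $k$. If $(A,C)$ is observable, feasibility of (15) is also necessary.

*Proof:* Let (15) hold. By Lemma 1(a), it remains true with $X_{\mu,\varepsilon}$ in place of $X_\mu$ for small $\varepsilon>0$. Since $(S-\mu I)\otimes P_Q\le0$, Lemma 3 gives admissible gains with
$$J_s(\xi_0)\le\rho\lambda_{\max}(X_{\mu,\varepsilon}+P)<J_s^*\qquad(|\xi_0|^2\le\rho).$$
Thus every budget above $\rho\gamma_*$ can be met.

Conversely, let admissible gains meet the budget, and let $\theta$ be a unit eigenvector of $S$ for $\mu$. By homogeneity, $\rho J_s(\theta\otimes a)\le J_s^*|a|^2$ for all $a$. For each $\varepsilon>0$, Lemma 2 gives $P\in\mathcal P(\mu)$ with $\rho(X_\mu+P)\le(J_s^*+\rho\varepsilon)I$. Hence $J_s^*\ge\rho\gamma_*$. In the observable case, the second assertion of Lemma 2 gives (15). $\square$

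*Remark 2:* For leaderless undirected networks, $\mu=2\lambda_N$. The algebraic connectivity $\lambda_2$ enters the choice of $k$, but it has no effect on the infimal budget. The Lyapunov function of [1] is block diagonal in the coordinates $(\psi,\eta)$, which produces a cross term proportional to $K_\phi$. The one used here is block diagonal in $(\xi,\eta)$, and the equation for $\xi$ does not contain $K_\phi$.

The leader-following case needs no separate argument.

*Corollary 1:* Let agent 1 be a leader without neighbors from which every follower is reachable. Let the followers interact over an undirected graph with Laplacian $L_{ff}$, and let $\Lambda_{fl}=\mathrm{diag}\{w_{21},\dots,w_{N1}\}$, with zeros for absent links. Then Theorem 1 holds with $\mu=\lambda_{\max}(2L_{ff}+\Lambda_{fl})$ for the initial states with $\sum_{j\ge2}|x_j(0)-x_1(0)|^2\le\rho$.

*Proof:* Here $\pi=e_1$. With $U=[e_2,\dots,e_N]$ we get $S=2L_{ff}+\Lambda_{fl}$. $\square$

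The lower bound also applies to a much larger class of controllers.

*Corollary 2:* Let the graph be undirected and connected. Replace (2) by any finite-dimensional LTI system with zero initial state, whose inputs are all the differences $y_i-y_j$ and whose outputs are $u$ and $\phi$. If it synchronizes the agents with $J_s\le J_s^*$ on the set (4), then $J_s^*\ge\rho\gamma_*$.

*Proof:* Put $\xi=(U^T\otimes I)x$, $v=(U^T\otimes I)u$ and $\eta=(U^T\otimes I)(x-\phi)$. The first equation of (5) holds, and $J_s$ is at least the right side of (6). The three signals decay exponentially, as in Remark 1.

The controller input is a linear function of $(I\otimes C)\xi$. For $\xi_0=\theta\otimes a$ with $Ca=0$, this input vanishes at time zero, and so do $u$, $\phi$ and the derivative of the controller state. Hence $Y_1(0)a=-Fa$, $Y_2(0)a=a$ and (9) hold on $\ker C$. The first assertion of Lemma 2 uses nothing more, so the converse part of Theorem 1 gives $J_s^*\ge\rho\gamma_*$. $\square$

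The following procedure returns gains for every budget above the infimal one.

**Algorithm 1:**

- **Step 1:** Compute $\mu$ and $X_\mu$.
- **Step 2:** Solve the LMIs (15) for $P>0$. If they are infeasible, stop. In that case $J_s^*\le\rho\gamma_*$, and for observable agents no gains meet the budget.
- **Step 3:** Decrease $\varepsilon>0$ until (15) holds with $X_{\mu,\varepsilon}$ in place of $X_\mu$.
- **Step 4:** With $\nu=\mu$, choose $k$ from (12) for an undirected graph or from (14) in general. Return the gains (10).

*Remark 3:* The gain $k$ may be large when $\lambda_2$ is small or the budget is close to $\rho\gamma_*$. As in [1], the model has no measurement noise, delay or gain limit, and the exactness statements refer to that model.

## IV. Extensions to more detailed knowledge of the initial states

This section replaces (4) by other information. A budget is *met* if one pair of gains is admissible and keeps the cost within the budget in every case allowed by that information.

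### A. Known initial state and uncertain topology

The criteria of [1] and [5] use only the extreme nonzero eigenvalues, so they certify all undirected graphs with spectrum between these values. For that class the answer is again exact.

*Theorem 2:* Fix $0<\lambda_-\le\lambda_+$ and an initial state with mean $\bar x$ and
$$\Sigma_0=\sum_{j}(x_j(0)-\bar x)(x_j(0)-\bar x)^T\ne0 .$$
Consider all connected undirected weighted graphs on $N$ vertices whose nonzero Laplacian eigenvalues lie in $[\lambda_-,\lambda_+]$. With $\nu=2\lambda_+$, the infimal budget for this class is
$$\inf_{P\in\mathcal P(\nu)}\mathrm{tr}\big(\Sigma_0(X_\nu+P)\big).$$
If $(A,C)$ is observable, a budget is met if and only if it exceeds this value.

*Proof:* We have $\xi_0^T(I\otimes Y)\xi_0=\mathrm{tr}(\Sigma_0Y)$ for every symmetric $Y$. The gains given by (10) and (12) serve the whole class, so Lemma 3 shows that every larger budget is met.

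The class contains the complete graph with weights $\lambda_+/N$, for which $H=\lambda_+I$ and $S=\nu I$. There (5) consists of $N-1$ identical decoupled systems. Hence $J_s(\xi_0)=\sum_jJ_s(e_1\otimes\xi_{0j})$, where the $\xi_{0j}$ are the blocks of $\xi_0$. Apply Lemma 2 with $\theta=e_1$ and sum over $j$. At least one block is nonzero, so the resulting inequality is strict in the observable case. $\square$

*Remark 4:* For $C=I$, the value in Theorem 2 is $\mathrm{tr}(\Sigma_0X_\nu)$. The static designs of [5], with state weight $2Q_x$, give the bound $\mathrm{tr}(\Sigma_0\tilde P)$. Here $\tilde P\ge0$ satisfies the strict inequality corresponding to (7) with $\varepsilon=0$, in which the quadratic term is multiplied by a factor of at most $4\lambda_-\lambda_+/(\lambda_-+\lambda_+)^2$. The dynamic protocol (2) replaces this factor by one.

### B. Known topology and second moments in product form

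*Theorem 3:* Let $Q_x=0$, and fix a topology with a spanning tree. Let $\mathcal T$ be a nonempty compact set of positive semidefinite $(N-1)\times(N-1)$ matrices of trace one. Let $\mathcal S$ be a nonempty compact set of nonzero positive semidefinite $n\times n$ matrices. Require $\mathbb E J_s\le J_s^*$ whenever $\mathbb E\,\xi_0\xi_0^T=\Theta\otimes\Sigma$ with $\Theta\in\mathcal T$ and $\Sigma\in\mathcal S$. Then the infimal budget is
$$\inf_{P\in\mathcal P(\nu)}\ \max_{\Sigma\in\mathcal S}\ \mathrm{tr}\big(\Sigma(X+P)\big),\qquad \nu=\max_{\Theta\in\mathcal T}\mathrm{tr}(\Theta S).$$
If $(A,C)$ is observable, a budget is met if and only if it exceeds this value.

*Proof:* For $P\in\mathcal P(\nu)$, (11) gives
$$\mathbb EJ_s\le\mathrm{tr}\big(\Sigma(X_{\nu,\varepsilon}+P)\big)+\big(\mathrm{tr}(\Theta S)-\nu\big)\mathrm{tr}(\Sigma P_Q).$$
The last term is nonpositive and $\mathcal S$ is bounded, so every larger budget is met.

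Conversely, fix admissible gains. Write a maximizing $\Theta$ as a convex combination $\sum_lp_l\theta_l\theta_l^T$ with unit vectors $\theta_l$. Then $\mathbb EJ_s=\sum_lp_l\,\mathbb EJ_s(\theta_l\otimes a)$, where $\mathbb E\,aa^T=\Sigma$. Lemma 2 supplies matrices $P_l\in\mathcal P(\theta_l^TS\theta_l)$, independent of $\Sigma$. Since $M_\nu$ is affine in $\nu$, the matrix $P=\sum_lp_lP_l$ lies in $\mathcal P(\nu)$. It satisfies
$$\mathrm{tr}\big(\Sigma(X+P)\big)\le\mathbb EJ_s+\varepsilon\,\mathrm{tr}\,\Sigma\qquad(\Sigma\in\mathcal S).$$
In the observable case the $P_l$ can be chosen so that $\mathrm{tr}(\Sigma(X+P))<\mathbb EJ_s$. Maximizing over the compact set $\mathcal S$ finishes the proof. $\square$

*Remark 5:* On an undirected graph, independent and identically distributed initial states give $\Theta=I/(N-1)$ and $\nu=2\,\mathrm{tr}L/(N-1)$. If one unknown agent is displaced from a synchronized state, then $\xi_0=U^Te_j\otimes a$ and $\nu=2N\max_jL_{jj}/(N-1)$. The relevant graph parameter is thus the average degree in the first case and the maximum degree in the second. For the set (4) it is the largest eigenvalue.

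### C. Known topology and known initial state

If all nonzero Laplacian eigenvalues are equal, Theorem 2 with $\lambda_-=\lambda_+$ settles this case. An arbitrarily small spread of the eigenvalues changes the situation.

*Theorem 4:* Fix $\chi>1$ and let $Q_x=0$. The following problem is NP-hard. Given rational $A,B,C,Q,R,x(0),J_s^*$ and a connected undirected graph with rational weights and $\lambda_N\le\chi\lambda_2$, decide whether some admissible gains give $J_s\le J_s^*$ for this $x(0)$. This holds even if $A$ is a negative multiple of the identity and $B=R=I$.

The proof uses classical facts on rational functions. For $\sigma=(\sigma_1,\dots,\sigma_r)$ with $\mathrm{Re}\,\sigma_k>0$, let $\mathcal U_\sigma\subset L^2(0,\infty)$ be the $r$-dimensional complex space of functions whose Laplace transforms are strictly proper with denominator $\prod_k(s+\sigma_k)$. Put
$$b_\sigma(s)=\prod_{k=1}^r\frac{s-\bar\sigma_k}{s+\sigma_k}.$$

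*Lemma 4* (see [20]): (a) For $a>0$, the component of $e^{-at}$ orthogonal to $\mathcal U_\sigma$ has the Laplace transform $\overline{b_\sigma(a)}\,b_\sigma(s)/(s+a)$.

(b) Every $h\in\mathcal U_\sigma$ satisfies $|h(0)|^2\le2\|h\|^2\sum_k\mathrm{Re}\,\sigma_k$.

Part (a) holds because the transforms of $\mathcal U_\sigma^\perp$ form the space $b_\sigma H^2$. Part (b) is the Cauchy–Schwarz inequality in the Takenaka–Malmquist orthonormal basis, whose $k$th element has the initial value $(2\,\mathrm{Re}\,\sigma_k)^{1/2}$.

*Proof of Theorem 4:* We reduce from Exact Cover by 3-Sets, using its standard encoding by primes [21]. Symbols introduced in this proof are local to it.

*Step 1: Encoding.* Let the ground set have $3q$ elements, and let there be at least $q$ distinct triples. Label the elements by the first $3q$ primes. Put $n_1=2$, and let $n_2<\dots<n_{p-2}$ be the products of the labels of the triples. Let $n_*$ be twice the product of all labels, and put $d=q+1$ and $\kappa=n_*+1$. By counting prime factors, a $d$-element set $\mathcal I\subset\{1,\dots,p-2\}$ satisfies $\prod_{i\in\mathcal I}n_i=n_*$ exactly when it consists of the index 1 and an exact cover. Call such a set a *solution*.

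Fix a rational $\Lambda>1$ with $\Lambda^2\le\chi$, and let $\beta=(\Lambda-1)/(\Lambda+1)$. Define $a_1<\dots<a_p$ by
$$a_i=\frac{\ell n_i-1}{\ell n_i+1}\quad(i\le p-2),\qquad a_{p-1}=1,\qquad a_p=\Lambda .$$
The integer $\ell=O(d\kappa)$ is chosen so that
$$a_1\ge\frac1\Lambda,\qquad\Big(\frac{\Lambda-a_1}{\Lambda+a_1}\Big)^d\le\Big(1+\frac1{10\kappa}\Big)\beta^d .$$
For $b\in\mathbb C^p$, put
$$\Psi(b)=4\kappa^2\big|n_*\ell^db_{p-1}-\beta^{-d}b_p\big|^2-\big|\beta^{-d}b_p\big|^2=\sum_{i,j}\Delta_{ij}b_i\bar b_j ,$$
where $\Delta$ is rational and symmetric. Write $b^\sigma=(b_\sigma(a_1),\dots,b_\sigma(a_p))$, and write $b^{\mathcal I}$ when $\sigma=(a_i)_{i\in\mathcal I}$. For every $d$-element set $\mathcal I\subset\{1,\dots,p\}$,
$$\Psi(b^{\mathcal I})\le-0.9\ \text{ if $\mathcal I$ is a solution},\qquad \Psi(b^{\mathcal I})\ge0\ \text{ otherwise}. \tag{16}$$

To verify this, let $b=b^{\mathcal I}$. If $p\in\mathcal I$, then $b_p=0$ and $\Psi\ge0$. If $p\notin\mathcal I$, then $1\le\beta^{-d}b_p\le1+1/(10\kappa)$. Also, $\ell^db_{p-1}$ is zero if $p-1\in\mathcal I$ and equals $1/\prod_{i\in\mathcal I}n_i$ otherwise. For a solution this gives $\Psi\le0.04-1$. For any other such set, $|n_*\ell^db_{p-1}-1|\ge1/\kappa$, so $\Psi\ge4(0.9)^2-(1.1)^2>0$.

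*Step 2: An approximation problem.* Let $f(t)=(e^{-a_1t},\dots,e^{-a_pt})^T$. Its components have the Gram matrix $\Gamma>0$ with $\Gamma_{ij}=1/(a_i+a_j)$. Put $\tau_0=\sum|\Delta_{ij}|\ge1$. Choose rationals $\varepsilon,\delta\in(0,1)$ with
$$240\,d\tau_0\varepsilon\le1,\qquad 6\Lambda\varepsilon<\min_i(a_{i+1}-a_i),$$
$$\delta\tau_0\,\mathrm{tr}\,\Gamma\ \mathrm{tr}\,\Gamma^{-1}\le\varepsilon^{2d},\qquad 2\Lambda\delta\tau_0\,\mathrm{tr}\,\Gamma<1 .$$
Define $T_{ij}=(\Gamma^{-1})_{ij}+\delta(a_i+a_j)\Delta_{ij}$. The last inequality ensures $T>0$. Put $\tau_1=\sum|T_{ij}|\Gamma_{ij}$ and $\omega=80\Lambda dp\tau_1/\delta$.

Among functions $g$ with components in $\mathcal U_\sigma$, the error $\|g-f\|_T^2$ is minimized by projecting each component of $f$. By Lemma 4(a), the residuals have the Gram matrix $D\Gamma D^*$, where $D=\mathrm{diag}(b^\sigma)$. The minimum is therefore $\Phi(b^\sigma)$, where
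$$\Phi(b)=\sum_{i,j}T_{ij}\Gamma_{ij}b_i\bar b_j=\mathrm{tr}(\Omega\Omega^*)+\delta\Psi(b),\qquad \Omega=\Gamma^{-1/2}\mathrm{diag}(b)\,\Gamma^{1/2}.$$
All vectors $b^\sigma$ lie in the set $\max_i|b_i|\le1$. On this set $|\Psi|\le\tau_0$, and $\Psi$ and $\Phi$ are Lipschitz in the maximum norm with constants $2\tau_0$ and $2\tau_1$.

Let $\sigma$ have length $d$, let $b=b^\sigma$, and let $\mathcal V$ be the span of the components of $f$. In an orthonormal basis of $\mathcal V$, the matrix $\Omega\Omega^*$ represents the squared distance to $\mathcal U_\sigma$. Its eigenvalues lie in $[0,1]$. At least $p-d$ of them equal one, because $\dim(\mathcal V\cap\mathcal U_\sigma^\perp)\ge p-d$. If $\mathcal U_\sigma\subset\mathcal V$, the other $d$ vanish. Hence (16) gives
$$\Phi(b^{\mathcal I})\le p-d-0.9\delta\quad\text{for every solution }\mathcal I. \tag{17}$$
We claim that if there is no solution, then
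$$\Phi(b^\sigma)\ge p-d-0.1\delta\quad\text{for every $\sigma$ of length }d. \tag{18}$$

This is clear if $\mathrm{tr}(\Omega\Omega^*)\ge p-d+\delta\tau_0$. Otherwise, $d$ squared singular values of $\Omega$ are at most $\delta\tau_0$. Since $D=\Gamma^{1/2}\Omega\Gamma^{-1/2}$, there is then a $d$-element set $\mathcal I$ with $|b_\sigma(a_i)|\le\varepsilon^d$ for $i\in\mathcal I$. For each such $i$, some $k$ satisfies $|a_i-\sigma_k|\le\varepsilon|a_i+\sigma_k|$, and hence $|a_i-\sigma_k|\le3\varepsilon a_i$. These discs are disjoint, so they match the $\sigma_k$ bijectively with the $a_i$, $i\in\mathcal I$. For a matched pair and $s>0$,
$$\Big|\frac{s-\bar\sigma_k}{s+\sigma_k}-\frac{s-a_i}{s+a_i}\Big|\le\frac{2|\sigma_k-a_i|}{|s+\sigma_k|}\le12\varepsilon .$$
All factors have modulus at most one, so $b^\sigma$ and $b^{\mathcal I}$ differ by at most $12d\varepsilon$ in each entry. By (16), $\Psi(b^\sigma)\ge-24d\tau_0\varepsilon\ge-0.1$. Since $\mathrm{tr}(\Omega\Omega^*)\ge p-d$, (18) follows.

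*Step 3: The network.* Take $N=p+2$, $n=d+p$ and
$$A=-a_1I,\qquad B=R=I,\qquad C=[I_d\ \ 0],\qquad Q=\mathrm{diag}\{\omega I_d,T\}.$$
Let $\alpha_1=1$ and $\alpha_{i+1}=2a_1/(a_1+a_i)$ for $i=1,\dots,p$. This sequence is nonincreasing and lies in $[\Lambda^{-2},1]$. We realize it as a Laplacian spectrum by a known construction (cf. [22]). For $k=1,\dots,N-1$, let $o_k=(1,\dots,1,-k,0,\dots,0)^T\in\mathbb R^N$ have $k$ leading ones. These vectors are orthogonal to each other and to $\mathbf 1$. Put
$$L=\sum_k\frac{\alpha_k}{k(k+1)}\,o_ko_k^T .$$
For $i<j$,
$$L_{ij}=-\frac{\alpha_{j-1}}j+\sum_{k=j}^{N-1}\frac{\alpha_k}{k(k+1)}\le-\frac{\alpha_{j-1}}N<0 .$$
Thus $L$ is the Laplacian of a connected undirected graph with $\lambda_N\le\chi\lambda_2$.

Let $t_i=|o_{i+1}|^2\le N^2$, and choose a rational $\vartheta>0$ with $\vartheta^2N^3\le\min\{1,\delta/(10\tau_1)\}$. The initial state is
$$x(0)=o_1\otimes\begin{bmatrix}e_1\\0\end{bmatrix}+\sum_{i=1}^po_{i+1}\otimes\begin{bmatrix}\vartheta e_1\\-2e_i/(t_i\vartheta)\end{bmatrix}.$$

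Consider admissible gains. Split $K_\phi$ into its first $d$ rows $K_1$ and its last $p$ rows $K_2$, and define
$$G(t)=K_2\int_0^te^{K_1s}e_1\,ds,\qquad g(t)=e^{-a_1t}G(t),\qquad h(t)=e^{-a_1t}e^{K_1t}e_1 .$$
Write $x-\phi=\sum_ko_k\otimes\eta_k$. If $\eta_k(0)$ has the blocks $y_0e_1$ and $z_0$, then
$$\eta_k(t)=e^{-a_1t}\begin{bmatrix}y_0e^{\alpha_kK_1t}e_1\\ z_0+y_0G(\alpha_kt)\end{bmatrix}.$$
This mode contributes $2\alpha_k|o_k|^2\|\eta_k\|_Q^2$ to the index. For $k=1$ the contribution is $4\mathcal E_0$, where $\mathcal E_0=\omega\|h\|^2+\|g\|_T^2$. For $k=i+1$, rescaling time by $\alpha_k$ shows that it equals
$$\frac{8T_{ii}}{t_i\vartheta^2(a_1+a_i)}-8\int_0^\infty e^{-a_it}e_i^TTg\,dt+2t_i\vartheta^2\int_0^\infty e^{-(a_i-a_1)t}\big(\omega|h|^2+|g|_T^2\big)dt .$$
Summing these terms, and putting $\mathcal E=\omega\|h\|^2+\|g-f\|_T^2$, we obtain
$$J_s=\|u\|^2+J_0+4\mathcal E+\mathcal R,\qquad 0\le\mathcal R\le\frac{\delta\mathcal E_0}{5\tau_1}, \tag{19}$$
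where
$$J_0=\sum_i\frac{8T_{ii}}{t_i\vartheta^2(a_1+a_i)}-4\|f\|_T^2$$
is rational and independent of the gains. The sum in $J_0$ is at least $8N\sum_iT_{ii}\Gamma_{ii}$, while $\|f\|_T^2\le p\sum_iT_{ii}\Gamma_{ii}$, so $J_0\ge0$. Set
$$J_s^*=J_0+4(p-d-\delta/2)>0 .$$
The numbers $\varepsilon,\delta,\vartheta$ can be taken as powers of $1/2$ with polynomially bounded exponents. All data then have polynomial bit length and are computable in polynomial time.

*Step 4: Without a solution, the budget is not met.* For admissible gains, $A+K_\phi C$ is Hurwitz by (5), because $\alpha_1=1$. Hence its diagonal block $K_1-a_1I$ is Hurwitz. Let its eigenvalues be $-\sigma_1,\dots,-\sigma_d$. The components of $h$ lie in $\mathcal U_\sigma$. Since $\dot g=-a_1g+K_2h$ and $g(0)=0$, those of $g$ lie in $\mathcal U_{(a_1,\sigma_1,\dots,\sigma_d)}$.

We show that $\mathcal E\ge p-d-0.2\delta$. We may assume $\omega\|h\|^2\le p$. The first component of $h$ starts at one, so Lemma 4(b) gives, after renumbering, $|\sigma_d|\ge\omega/(2dp)$. Then for every $i$,
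$$\Big|\frac{a_i-\bar\sigma_d}{a_i+\sigma_d}+\frac{\bar\sigma_d}{\sigma_d}\Big|\le\frac{2\Lambda}{|\sigma_d|}\le\frac{\delta}{20\tau_1}.$$
The value $\Phi(b)$ is unchanged when $b$ is multiplied by a scalar of modulus one. The Lipschitz bound and (18) therefore give
$$\mathcal E\ge\Phi\big(b^{(a_1,\sigma_1,\dots,\sigma_d)}\big)\ge\Phi\big(b^{(a_1,\sigma_1,\dots,\sigma_{d-1})}\big)-0.1\delta\ge p-d-0.2\delta .$$
By (19), $J_s>J_s^*$.

*Step 5: With a solution, the budget is met.* Let $\mathcal I=\{1,i_1,\dots,i_q\}$ be a solution. Let $g_*$ be the componentwise projection of $f$ onto the span of the $e^{-a_it}$, $i\in\mathcal I$. It is real, $\|g_*-f\|_T^2=\Phi(b^{\mathcal I})$, and $\|g_*\|_T^2\le\|f\|_T^2\le\tau_1$. The function $G_*=e^{a_1t}g_*$ is a constant plus a combination of the $e^{-\zeta_lt}$, where $\zeta_l=a_{i_l}-a_1>0$.

For $k>\Lambda$, let $K_1$ be the matrix of the system
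$$\dot z_1=-kz_1,\qquad \dot z_{l+1}=z_1-\zeta_lz_{l+1}\quad(l=1,\dots,q).$$
The components of $e^{K_1t}e_1$ are $e^{-kt}$ and $(e^{-\zeta_lt}-e^{-kt})/(k-\zeta_l)$. They span the same space as $e^{-kt}$ and the $e^{-\zeta_lt}$. Hence $K_2$ can be chosen so that $G(t)=G_*(t)-G_*(0)e^{-kt}$. Take $K_u=0$. The matrices $A$ and $A+\alpha K_\phi C$, $\alpha>0$, are Hurwitz, so the gains are admissible.

As $k\to\infty$, we have $\|h\|\to0$ and $\|g-g_*\|\to0$. For large $k$, (17) gives $\mathcal E\le p-d-0.8\delta$, and also $\mathcal E_0\le2\tau_1$. By (19),
$$J_s\le J_0+4(p-d-0.7\delta)<J_s^* .$$
This completes the reduction. $\square$

*Remark 6:* The reduction uses binary data and a gap that may be exponentially small. Unless $\mathrm P=\mathrm{NP}$, it excludes an exact polynomial-time test. It does not exclude approximation within a fixed relative error.

## V. Illustrative examples

In all examples $Q_x=0$.

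**Example 1** (*Scalar agents*). Let $A=a>0$ and $B=C=R=1$. Then $X=2a$ and $\ker C=\{0\}$. By Theorem 1, a budget can be met if and only if $J_s^*>2a\rho$, for every $Q>0$ and every topology with a spanning tree.

On an undirected graph, Theorem 1 of [1] requires $2aP_x+2\lambda_2(Q-1)<0$ with $P_x>0$. For $Q\ge1$ it therefore certifies no budget.

Corollary 1 of [1] allows arbitrary gains $K_u=-f$ and $K_\phi=-k$. After a Schur complement, it requires $P_x,P_\phi>0$, $\rho P_x\le J_s^*$ and
$$\begin{bmatrix}2P_\phi(a-f)+f^2&-\lambda kP_\phi\\-\lambda kP_\phi&2P_x(a-\lambda k)+2\lambda Q\end{bmatrix}<0\qquad(\lambda=\lambda_2,\lambda_N).$$
This forces $\lambda_2k>a$. The diagonal entries have moduli at most $P_\phi^2$ and $2P_x\lambda k$, so the determinant condition gives $P_x>\lambda_Nk/2>a\lambda_N/(2\lambda_2)$. Whatever the gains, the certified budget exceeds $\lambda_N/(4\lambda_2)$ times the infimal one. On unweighted paths this factor grows like $N^2$.

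**Example 2** (*Double integrators*). First let $\ker C$ be spanned by a single vector $z$, and put $D=\gamma I-X$. If $D>0$, substitute $P=D^{1/2}YD^{1/2}$ with $0<Y<I$. The infimum of $2z^TPAz$ is then the sum of the negative eigenvalues of $D^{1/2}\mathrm{He}(Azz^T)D^{1/2}$, which is $z^TDAz-|z|_D|Az|_D$. Hence (15) with $J_s^*=\rho\gamma$ is feasible if and only if
$$D>0,\qquad |z|_D\,|Az|_D-z^TDAz>z^TM_\mu z. \tag{20}$$
For double integrators with position output, $X=0$, $z=e_2$ and $Az=e_1$. A budget can therefore be met exactly when $J_s^*>\rho\mu Q_{22}$. Here $\mu=2\lambda_N$ for leaderless undirected networks, and $\mu=\lambda_{\max}(2L_{ff}+\Lambda_{fl})$ in the setting of Corollary 1.

**Example 3** (*The agents of [1]*). Take
$$A=\begin{bmatrix}0.2&3.5&0\\-1.5&0.8&-1.3\\1&0&-2.6\end{bmatrix},\quad B=\begin{bmatrix}2&0\\-1.5&4\\0&-0.4\end{bmatrix},\quad C=\begin{bmatrix}2&0&2\\-1.5&3&0\end{bmatrix},$$
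$$Q=\begin{bmatrix}0.3&0.06&0\\0.06&0.3&0.06\\0&0.06&0.3\end{bmatrix},\qquad R=\begin{bmatrix}0.8&0.08\\0.08&0.8\end{bmatrix}.$$
The six initial states in [1] give $\rho=3369$. We have $z=(2,1,-2)^T$, $Az=(3.9,0.4,7.2)^T$ and $X<0.15I$. With rounded coefficients, the second condition in (20) is
$$\sqrt{(9\gamma-0.3448)(67.21\gamma-1.5518)}+6.2\gamma+0.2574>5.4\lambda_N+0.5148 .$$
The infimal budget is about $2.47\times10^3$ for $\lambda_N=4$ and about $3.66\times10^3$ for $\lambda_N=6$. Every connected unweighted undirected graph on six vertices has $\lambda_N\le6$, so the budget $3700$ can be met on each of them. The leaderless design in [1] uses the budget $6000$, which was not claimed to be minimal.

## VI. Conclusion

For stabilizable and detectable agents on a fixed topology with a spanning tree, the infimal budget of the protocol of [1] over a ball of initial disagreements is the value of a semidefinite program of the size of one agent. For observable agents the corresponding LMIs decide every budget. On undirected graphs, centralized finite-dimensional LTI control by relative outputs cannot lower the infimum. The same bounds give exact answers for two more detailed descriptions of the initial states, whereas the problem with a prescribed graph and a prescribed initial state is NP-hard.

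Two questions are left open. One is the infimal budget when noise, delays or explicit limits restrict the coupling gain. The other is how well the NP-hard case can be approximated in polynomial time.
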